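# Sharp Time-Uniform Exponents for Empirical Processes of Genetic Particle Systems

Claude

*Autonomous unpublished manuscript*

We study genetic systems of $N$ particles whose fitness functions lie between $1/a$ and $a$, and whose limiting flow forgets its initial condition at rate $e^{-\gamma T}$ in the seminorm of a class $\mathscr F$ of test functions. For classes with a finite entropy integral, Del Moral and Ledoux obtained the time-uniform rate $N^{-\alpha/2}$ with $\alpha=\gamma/(\gamma+1+2\log a)$. We show that the best exponent under these assumptions is $\gamma/(\gamma+\log a)$. More generally, on an infinite state space, we determine the worst-case error of every class with finite uniform covering numbers up to a factor $\log N$. For the Hölder ball of order $s$ on $[0,1]^d$, this error is $N^{-1/D+o(1)}$ with $D=\max\{2,\ d/s,\ 2\gamma^{-1}\log a+d/(d+s)\}$. We also construct stationary filtering models whose averaged error is bounded below in terms of the Shannon capacity of the sensor.

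**KEY WORDS:** Empirical processes; genetic particle systems; time-uniform estimates; lower bounds; Wasserstein distance.

## 1. INTRODUCTION

### 1.1. Background and Motivations

Let $\pi_n^N$ be the empirical measure at time $n$ of a genetic system of $N$ particles, and let $\pi_n$ be its limit as $N\to\infty$. Building on Del Moral and Guionnet [8], Del Moral and Ledoux [10, Theorem 8] proved an estimate that is uniform both in time and over a class $\mathscr F$ with a finite entropy integral. If the fitness functions lie in $[1/a,a]$ and the limiting flow is stable at rate $e^{-\gamma T}$ on the functions of $\mathscr F$, then

$$\sup_{n\ge0}\mathbb E\sup_{f\in\mathscr F}|\pi_n^N(f)-\pi_n(f)|=O(N^{-\alpha/2}),\qquad \alpha=\frac{\gamma}{\gamma+1+2\log a}.\tag{1.1}$$

The printed statement also refers to a two-sided mixing condition on the kernels. Its proof does not use that condition, and we do not assume it. Our purpose is to find how far (1.1) can be improved.

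The rate $N^{-1/2}$ is now known under various other assumptions. For mixing kernels, see Del Moral and Miclo [11] and, for empirical processes, Del Moral, Hu and Wu [9]. Journel and Rousset [14] treat uniformly stable semigroups, and Del Moral, Gerber and Jasra [7] work under Lyapunov conditions. Del Moral and Gerber [6] control the Kolmogorov distance through stability in total variation. Champagnat, Strickler and Villemonais [4] give a criterion for Wasserstein stability with Lipschitz potentials, from which Cox, Horton and Villemonais [5] deduce time-uniform bounds for each Lipschitz test function. On the negative side, there are lower bounds in terms of the dimension [2] and of the horizon [13]. We know of no earlier lower bound for (1.1).

The positive results might suggest that the loss in (1.1) comes from its proof. We show that part of it is real, and that its size depends on the geometry of $\mathscr F$. In particular, the rate $N^{-1/2}$ can hold uniformly in time for each $f$, and uniformly in $f$ at each time, and still fail when the two suprema are taken together.

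The mechanism is the hitch-hiking effect of population genetics [16]. In $T$ generations, the descendants of about $Na^{-2T}$ individuals can take over the population. Stability limits the influence of their traits to $e^{-\gamma T}$. What remains to be understood is how much these small influences cancel when they are tested against all of $\mathscr F$.

### 1.2. Description of the Model

Let $E$ be an infinite Polish space and $\mathbf M_1(E)$ its set of probability measures. A *model* consists of $\pi_0\in\mathbf M_1(E)$, Markov kernels $K_n$ and bounded positive fitness functions $g_n$, $n\ge1$. We set

$$\phi_n(\mu)(f)=\frac{\mu(g_nK_nf)}{\mu(g_n)},\qquad \phi_{n|p}=\phi_n\circ\cdots\circ\phi_{p+1},\qquad \pi_n=\phi_{n|0}(\pi_0).$$

The genetic system starts from $N$ independent points with law $\pi_0$. Given the past, the points $\xi_n^1,\dots,\xi_n^N$ are independent with law $\phi_n(\pi_{n-1}^N)$, where $\pi_n^N=N^{-1}\sum_i\delta_{\xi_n^i}$. In other words, each particle chooses a parent with probability proportional to $g_n$ and then moves according to $K_n$.

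A *class* is a countable set $\mathscr F$ of Borel functions with $|f|\le1$ and $\sup f-\inf f\le1$. A set that is separable in the uniform norm is identified with a countable dense subset. As in [10], we write

$$\|u\|_{\mathscr F}=\sup_{f\in\mathscr F}|u(f)|,\qquad \mathscr N(\varepsilon,\mathscr F)=\sup_{\mu\in\mathbf M_1(E)}N(\varepsilon,\mathscr F,L_2(\mu)),\qquad I(\mathscr F)=\int_0^1\sqrt{\log\mathscr N(\varepsilon,\mathscr F)}\,d\varepsilon,$$

where $N(\varepsilon,\mathscr F,L_2(\mu))$ is the usual covering number. Fix $a>1$ and $\gamma>0$. A model is *admissible* for $\mathscr F$ if it satisfies the two assumptions behind (1.1):

**(H1)** $1/a\le g_n\le a$ for all $n\ge1$.

**(H2)** $\|\phi_{p+T|p}(\mu)-\phi_{p+T|p}(\nu)\|_{\mathscr F}\le e^{-\gamma T}$ for all $p,T\ge0$ and $\mu,\nu\in\mathbf M_1(E)$.

We study the worst-case error

$$\mathscr R_N(\mathscr F)=\sup_{\text{admissible models}}\ \sup_{n\ge0}\ \mathbb E\|\pi_n^N-\pi_n\|_{\mathscr F},\qquad\text{and we put}\quad \kappa=\frac{2\log a}{\gamma}.$$

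Our main lower bound covers other algorithms as well. A *particle scheme* of size $N$ starts from $N$ independent points with law $\pi_0$. At time $n$ it chooses $N$ parents in generation $n-1$, moves them independently according to $K_n$, and returns an estimate $\hat\pi_n^N\in\mathbf M_1(E)$. The parents and the estimate may be arbitrary randomized functions of the points generated so far, of $\pi_0$, and of the whole sequence $(g_n)$. The kernels are accessible only through the samples.

### 1.3. Statement of the Main Results

Let $\sigma_1,\sigma_2,\dots$ be independent symmetric signs. For $\delta>0$ and an integer $M\ge1$, define

$$\omega(\delta,M)=\sup\ \mathbb E\Big\|\frac1M\sum_{i=1}^M\sigma_i(\nu_i-\nu_0)\Big\|_{\mathscr F},$$

where the supremum is over all $\nu_0,\dots,\nu_M\in\mathbf M_1(E)$ with $\|\nu_i-\nu_0\|_{\mathscr F}\le\delta$.

**Theorem 1.** *For every class $\mathscr F$ and every $N\ge1$,*

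$$\mathscr R_N(\mathscr F)\le9\sum_{T\ge0}\omega\big(e^{-\gamma T},\lceil Na^{-2T}\rceil\big).\tag{1.2}$$

*Conversely, assume that $\mathscr N(\varepsilon,\mathscr F)<\infty$ for all $\varepsilon>0$, and let a particle scheme of each size be given. There is a single admissible model, with Feller kernels and continuous fitness functions, such that for every $N\ge1$,*

$$\limsup_{n\to\infty}\mathbb E\|\hat\pi_n^N-\pi_n\|_{\mathscr F}\ge\frac1{25}\sup_{T\ge1}\omega\big(e^{-\gamma T},\lceil Na^{-2T}\rceil\big).\tag{1.3}$$

For a given class, the two right-hand sides differ by a factor $O(\log N)$. The lower bounds in the next two theorems come from (1.3), so no change of selection rule or estimator can improve on them. In these theorems $N\ge2$, and $c,C$ are positive constants independent of $N$.

**Theorem 2.** *(i) Let $\alpha^*=\gamma/(\gamma+\log a)$. With $C$ depending only on $a$ and $\gamma$,*

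$$\mathscr R_N(\mathscr F)\le C\,(1+I(\mathscr F))\,N^{-\alpha^*/2}.$$

*There is a class with $I(\mathscr F)<\infty$ and $\mathscr R_N(\mathscr F)\ge cN^{-\alpha^*/2}(\log N)^{-2}$.*

*(ii) If $\log\mathscr N(\varepsilon,\mathscr F)=O(\varepsilon^{-\tau})$ for some $\tau\ge0$, then*

$$\mathscr R_N(\mathscr F)\le CN^{-1/\max(2,\,\kappa+\tau)},$$

*with an extra factor $\log N$ if $\kappa+\tau=2$. For each $\tau>0$, some such class has $\mathscr R_N(\mathscr F)\ge cN^{-1/\max(2,\,\kappa+\tau)}$.*

Entropy does not determine the rate of a given class, as the Hölder balls show. For $s>0$ and $k=\lceil s\rceil-1$, consider the functions of $C^k(\mathbb R^d)$ whose derivatives of order $0,\dots,k$ are bounded by $1/2$, and whose derivatives of order $k$ are Hölder with exponent $s-k$ and constant $1$. Let $\mathscr H^s$ be the set of their restrictions to $[0,1]^d$. Its entropy exponent is $\tau=d/s$.

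**Theorem 3.** *Let $E=[0,1]^d$, $s>0$ and*

$$D=\max\Big\{2,\ \frac ds,\ \kappa+\frac d{d+s}\Big\}.$$

*Then $cN^{-1/D}\le\mathscr R_N(\mathscr H^s)\le N^{-1/D+o(1)}$. If only one of the three terms attains the maximum, then $\mathscr R_N(\mathscr H^s)\le CN^{-1/D}$.*

The first two terms give the known exponent for independent samples [15]. The third is due to selection.

For $s=1$, the seminorm is equivalent to the Wasserstein distance $W_1$, and it equals $W_1$ when $d=1$. On $[0,1]$, therefore, the time-uniform rate $N^{-1/2}$ in $W_1$ always holds if $\gamma>\frac43\log a$, and can fail if $\gamma<\frac43\log a$.

The range $\log a<\gamma<\frac43\log a$ gives the phenomenon announced above. Theorem 2(ii), applied to $\{f\}$, gives the time-uniform rate $N^{-1/2}$ for each $f\in\mathscr H^1$. At a fixed time, the error in $W_1$ is also $O(N^{-1/2})$. Yet in the model of Theorem 1, the time-uniform error in $W_1$ has the larger order $N^{-1/(\kappa+1/2)}$.

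That model depends on time. The last theorem shows that, if the state has a second coordinate that is not tested, the loss can occur at all large times in a homogeneous model. It can also occur in filtering, with observations generated by the model itself.

**Theorem 4.** *Let $E=[0,1]^d\times\mathbb N$, let $\mathscr F$ be $\mathscr H^s$ acting on the first coordinate, and let $b=d/(d+s)$.*

*(i) For every $\beta>1/(\kappa+b)$, there is a time-homogeneous admissible model such that, for all large $N$,*

$$\liminf_{n\to\infty}\mathbb E\|\pi_n^N-\pi_n\|_{\mathscr F}\ge N^{-\beta}.\tag{1.4}$$

*(ii) Let $A>0$, and let $\mathsf C$ be the capacity, in nats, of the channel with inputs in $[-A,A]$ and additive standard Gaussian noise $(V_n)$. For every $\beta>1/(\mathsf C/\gamma+b)$, there are a stationary Markov signal $X$ satisfying Doeblin's condition and a continuous $h:E\to[-A,A]$ with the following properties. The filter associated with $Y_n=h(X_{n-1})+V_n$ satisfies (H2) for every observation record, and (1.4) holds with the expectation taken over both the particles and the observations.*

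We do not determine the logarithmic factors in the boundary cases of Theorems 2 and 3, and we do not claim that the exponent in Theorem 4(ii) is optimal.

Theorem 1 is proved in Section 2, Theorems 2 and 3 in Section 3, and Theorem 4 in Section 4.

## 2. THE WORST-CASE ERROR OF A CLASS

We begin with three properties of $\omega$. For all $\delta>0$ and $M,S\ge1$,

$$\omega(\delta,M)\le\delta,\qquad \omega(\delta,M)\ge\frac{\omega(\delta,1)}{\sqrt{3M}},\qquad S\,\omega(\delta,S)\le(S+M)\,\omega(\delta,M).\tag{2.1}$$

The first is clear. The second is Khintchine's inequality with $\nu_1=\dots=\nu_M$. For the third, split the $S$ terms into $\lceil S/M\rceil$ groups of size $M$, completing the last group with copies of $\nu_0$. Note also that $\omega(\delta,1)>0$ unless all functions of $\mathscr F$ are constant.

Replacing $\nu_i$ by $\nu_0+e^{-\gamma}(\nu_i-\nu_0)$ and using (2.1), we see that the term $T=0$ in (1.2) is at most $2e^\gamma$ times the term $T=1$. The terms with $T\ge\gamma^{-1}\log N$ add up to $O(1/N)$. This justifies the comparison made after Theorem 1.

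### 2.1. The Upper Bound

**Lemma 1.** *Let $X_1,\dots,X_N$ be independent with law $\mu$. Let $0<G\le L$ satisfy $\mu(G)=1$, and let $P$ be a Markov kernel with $\|P(x,\cdot)-P(y,\cdot)\|_{\mathscr F}\le\delta$ for all $x,y$. Put*

$$\nu=\int\mu(dx)\,G(x)P(x,\cdot),\qquad \hat\nu=\frac{\sum_iG(X_i)P(X_i,\cdot)}{\sum_iG(X_i)}.$$

*Then $\mathbb E\|\hat\nu-\nu\|_{\mathscr F}\le9\,\omega(\delta,M)$, where $M=\lceil N/L\rceil$.*

*Proof.* Both measures are mixtures of the $P(x,\cdot)$. Hence $\|\hat\nu-\nu\|_{\mathscr F}\le\delta$, and so $\|\hat\nu-\nu\|_{\mathscr F}\le\omega(\delta,1)$. This settles the case $M=1$.

Assume $M\ge2$, so that $M\le2N/L$. Set

$$u_i=P(X_i,\cdot)-\nu,\qquad Z=\frac1N\sum_iG(X_i),\qquad U=\frac1N\sum_iG(X_i)u_i.$$

Then $\hat\nu-\nu=U+(1-Z)(\hat\nu-\nu)$. Since $\mathbb E|1-Z|\le\sqrt{L/N}\le\sqrt{2/M}$, (2.1) bounds the expected seminorm of the last term by $\sqrt6\,\omega(\delta,M)$.

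To bound $U$, we thin the sample. Given the $X_i$, let $B_i$ be independent Bernoulli variables with means $G(X_i)/L$. Their sum $S$ has expectation $N/L$. The summands of $U$ are independent and centered. Symmetrization [18, Lemma 2.3.1], Jensen's inequality in the $B_i$ and (2.1) give

$$\mathbb E\|U\|_{\mathscr F}\le\frac{2L}N\,\mathbb E\Big\|\sum_i\sigma_iB_iu_i\Big\|_{\mathscr F}\le\frac{2L}N\,(\mathbb ES+M)\,\omega(\delta,M)\le6\,\omega(\delta,M).\qquad\square$$

*Proof of (1.2).* We use the decomposition of [8, 10]. With $\mu_0=\pi_0$ and $\mu_p=\phi_p(\pi_{p-1}^N)$,

$$\pi_n^N-\pi_n=\sum_{p=0}^n\big[\phi_{n|p}(\pi_p^N)-\phi_{n|p}(\mu_p)\big].$$

Define $g_{n|n}=1$ and $g_{n|p-1}=g_pK_p(g_{n|p})$. By induction [10, Lemma 1],

$$\phi_{n|p}(\mu)=\frac1{\mu(g_{n|p})}\int\mu(dx)\,g_{n|p}(x)\,\phi_{n|p}(\delta_x).\tag{2.2}$$

If $T=n-p$, then $a^{-T}\le g_{n|p}\le a^T$. Apply Lemma 1 to the $p$th term, conditionally on the generations before $p$, with

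$$G=g_{n|p}/\mu_p(g_{n|p}),\qquad L=a^{2T},\qquad P(x,\cdot)=\phi_{n|p}(\delta_x),\qquad \delta=e^{-\gamma T}.$$

Summing over $p$ gives (1.2). $\square$

### 2.2. The Lower Bound

We need several types of individuals that selection can tell apart but $\mathscr F$ hardly can.

**Lemma 2.** *Assume that $\mathscr N(\varepsilon,\mathscr F)<\infty$ for all $\varepsilon>0$. For all $M\ge1$ and $\delta>0$, there are $\mu_0,\dots,\mu_M\in\mathbf M_1(E)$ with disjoint finite supports and $\|\mu_i-\mu_j\|_{\mathscr F}\le\delta$.*

*Proof.* The empirical measure of $m$ independent points converges in probability to their common law in $\|\cdot\|_{\mathscr F}$, uniformly over that law [10, Lemma 4]. Fix $m$ so that, with probability at least $2/3$, $M+1$ independent such measures are all within $\delta/2$ of the law. Take for this law the uniform distribution on a finite set so large that the $(M+1)m$ points are distinct with probability at least $2/3$. Some realization has both properties. $\square$

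*Proof of (1.3).* The model is a succession of blocks, each designed for one pair $(N,T)$ with $T\ge1$.

*Construction of a block.* Put $\delta=e^{-\gamma T}$ and $M=\lceil Na^{-2T}\rceil\le N$. Choose $\nu_0,\dots,\nu_M$ achieving at least $\frac{24}{25}\omega(\delta,M)$ in the definition of $\omega$, and write $u_i=\nu_i-\nu_0$. Given signs $\sigma_1,\dots,\sigma_M$, set

$$\nu_0^\sigma=\nu_0,\qquad \nu_i^\sigma=\nu_0+\frac{1+\sigma_i}4\,u_i\quad(1\le i\le M).$$

These are probability measures at mutual distances at most $\delta$.

Take $\mu_0,\dots,\mu_M$ from Lemma 2, and say that the points of the support of $\mu_i$ have *type* $i$. Let $\chi_0,\dots,\chi_M$ be a continuous partition of unity with $\chi_i=1$ on the points of type $i$.

The block occupies the times $p,\dots,p+T$. With $\theta=M/(2N)$, its kernels are

$$K_p(x,\cdot)=(1-\theta)\mu_0+\frac1{2N}\sum_{i=1}^M\mu_i,$$

$$K_n(x,\cdot)=\sum_{i=0}^M\chi_i(x)\mu_i\quad(p<n<p+T),\qquad K_{p+T}(x,\cdot)=\sum_{i=0}^M\chi_i(x)\nu_i^\sigma.$$

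Throughout the block, $g_n=a^{-1}\chi_0+a(1-\chi_0)$.

*Admissibility.* Condition (H1) is clear. Let $n$ belong to the block and let $q<n$. If $q<p$, the map $\phi_{n|q}$ is constant. If $q\ge p$, its values are mixtures of the measures $K_n(x,\cdot)$, so their mutual distances are at most $e^{-\gamma T}\le e^{-\gamma(n-q)}$. Hence (H2) holds for any succession of blocks and any signs.

*The error at the end of a block.* After the $T$ selections that follow time $p$, the types $1,\dots,M$ have total mass

$$\theta'=\frac{\theta a^{2T}}{1-\theta+\theta a^{2T}}\ge\frac13$$

in the limiting flow, because $\theta a^{2T}\ge1/2$. Therefore

$$\pi_{p+T}=\nu_0+\frac{\theta'}{4M}\sum_{i=1}^M(1+\sigma_i)u_i.$$

As in Assouad's method [1], we now draw the signs at random. Run the scheme of size $N$, and let $J$ be the set of types $i\ge1$ that are absent from generation $p$. This set is independent of the signs, and

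$$\mathbb P(i\in J)=(1-1/(2N))^N\ge1/2.$$

An absent type remains absent until time $p+T-1$, so $K_{p+T}$ is never sampled from a point of that type. Thus, given $J$ and $(\sigma_i)_{i\notin J}$, the estimate $\hat\pi^N_{p+T}$ is independent of $(\sigma_i)_{i\in J}$.

For a fixed vector $v$ and a symmetric random vector $V$, we have $\mathbb E\|v+V\|\ge\mathbb E\|V\|$. Using this fact and then Jensen's inequality in $J$, we get

$$\mathbb E\|\hat\pi_{p+T}^N-\pi_{p+T}\|_{\mathscr F}\ge\frac1{12M}\mathbb E\Big\|\sum_{i\in J}\sigma_iu_i\Big\|_{\mathscr F}\ge\frac1{24M}\mathbb E\Big\|\sum_{i=1}^M\sigma_iu_i\Big\|_{\mathscr F}\ge\frac{\omega(\delta,M)}{25}.$$

Some deterministic choice of the signs satisfies the same bound.

*Conclusion.* Starting at time $1$, arrange the blocks so that every pair $(N,T)$ occurs infinitely often. Fix any $\pi_0$. The fitness functions do not depend on the signs, and the error at the end of a block does not depend on the signs of later blocks. We may therefore choose the signs one block after another. $\square$

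**Remark 1.** For $\mathscr F=\mathscr H^s$, the $\mu_i$ can be Dirac masses near the center of the cube, with $\mu_0$ alone in $\{x_1<1/2\}$. The bound (1.3) then also holds with one fixed threshold fitness function, equal to $1/a$ on that half and to $a$ on the other.

**Remark 2.** The loss requires fitness functions that $\mathscr F$ does not control. Suppose that $g_n/L\in\mathscr F$ for all $n$ and some $L$. From $g_{n|p}(x)=\prod_{q=p}^{n-1}\phi_{q|p}(\delta_x)(g_{q+1})$ we get

$$g_{n|p}(x)/g_{n|p}(y)\le\prod_{j\ge0}(1+aLe^{-\gamma j}).$$

For such a model, this constant replaces $a^{2T}$ in (1.2).

## 3. COMPUTATION OF THE EXPONENTS

The next lemma turns estimates of $\omega$ into rates.

**Lemma 3.** *Let $b\ge0$, $q>0$ and $N\ge2$.*

*(a) Suppose that for some $B\ge1$,*

$$\omega(\delta,M)\le B\,\delta\,(M\delta^b)^{-1/q}\qquad(0<\delta\le1,\ M\ge1).\tag{3.1}$$

*Then $\mathscr R_N(\mathscr F)\le CBN^{-1/\max(q,\,\kappa+b)}$, with an extra factor $\log N$ if $q=\kappa+b$. Here $C$ depends only on $a,\gamma,b,q$.*

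*(b) There is $T\ge1$ such that $\delta=e^{-\gamma T}$ and $M=\lceil Na^{-2T}\rceil$ satisfy $\delta\ge e^{-\gamma}N^{-1/(\kappa+b)}$ and $M\le2\delta^{-b}$.*

*Proof.* Put $\delta_*=N^{-1/(\kappa+b)}$. If $\delta=e^{-\gamma T}$, then $a^{-2T}=\delta^\kappa$, so the $T$th term of (1.2) is at most

$$B\min\{\delta,\ N^{-1/q}\delta^{1-(\kappa+b)/q}\}.$$

Use the first bound when $\delta\le\delta_*$ and the second otherwise. Summing the two geometric series gives (a). For (b), take the least $T\ge1$ with $e^{-\gamma T}\le\delta_*$. $\square$

By (1.3) with $T=1$ and (2.1), we also have $\mathscr R_N(\mathscr F)\ge cN^{-1/2}$ for every class that has finite covering numbers and contains a nonconstant function.

### 3.1. Entropy Conditions

*Proof of Theorem 2. Upper bounds.* Let $\nu_0,\dots,\nu_M$ be as in the definition of $\omega$, and put $\mu=\frac12\nu_0+\frac1{2M}\sum_{i\ge1}\nu_i$. By Jensen's inequality, the map $f\mapsto((\nu_i-\nu_0)(f))_{1\le i\le M}$ is $2$-Lipschitz from $L_2(\mu)$ to $\mathbb R^M$ with the norm $(M^{-1}\sum_iv_i^2)^{1/2}$. It sends $\mathscr F$ into the ball of radius $\delta$. Dudley's chaining bound [18, Section 2.2], stopped at a level $t\in[0,\delta]$, gives

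$$\omega(\delta,M)\le C\Big(t+\frac1{\sqrt M}\int_t^\delta\sqrt{\log\big(2\mathscr N(\varepsilon/2,\mathscr F)\big)}\,d\varepsilon\Big).\tag{3.2}$$

With $t=0$, this is (3.1) with $b=q=2$ and $B=C(1+I(\mathscr F))$. Since $1/(\kappa+2)=\alpha^*/2$, the upper bound in (i) follows.

Under the assumption of (ii), (3.1) holds with $b=\tau$ for every $q\ge2$ such that $q>\tau$. Indeed, put $x=M\delta^\tau$. If $x\le1$, use (2.1). If $x>1$, take $t=\delta x^{-1/q}$ in (3.2) and observe that

$$x^{-1/2}\int_{x^{-1/q}}^1v^{-\tau/2}\,dv\le Cx^{-1/q}.$$

Apply Lemma 3(a) with $q=2$ if $\kappa+\tau\le2$, and with $\max(2,\tau)<q<\kappa+\tau$ otherwise.

*Lower bounds.* Take distinct points $x_0,x_1,\dots$ of $E$ and numbers $1/2\ge\ell_1\ge\ell_2\ge\cdots>0$ tending to $0$. Let $\mathscr F$ consist of the functions with $|f(x_j)|\le\ell_j$ for $j\ge1$ and $f=0$ elsewhere. The choice

$$\nu_0=\delta_{x_0},\qquad \nu_j=\nu_0+\frac{\min(\delta,\ell_M)}{\ell_j}(\delta_{x_j}-\nu_0)\quad(1\le j\le M)$$

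shows that $\omega(\delta,M)\ge\min(\delta,\ell_M)$. Let $n(t)=\#\{j:\ell_j>t\}$. Covering each coordinate separately gives

$$\log\mathscr N(\varepsilon,\mathscr F)\le\sum_{\ell_j>\varepsilon}\log\frac{2\ell_j}\varepsilon=n(\varepsilon)\log2+\int_\varepsilon^1n(t)\frac{dt}t.$$

For $\ell_j=\frac12j^{-1/\tau}$, the right-hand side is $O(\varepsilon^{-\tau})$. Lemma 3(b) with $b=\tau$ and (1.3) give $\mathscr R_N(\mathscr F)\ge cN^{-1/(\kappa+\tau)}$. Together with the bound $cN^{-1/2}$, this proves (ii).

For $\ell_j=\frac12j^{-1/2}(1+\log j)^{-2}$, the right-hand side is $O(\varepsilon^{-2}\log^{-4}(e/\varepsilon))$, so $I(\mathscr F)<\infty$. With $\delta$ and $M\le N$ given by Lemma 3(b) for $b=2$, we have $\ell_M\ge c\delta(\log N)^{-2}$. This proves (i). $\square$

### 3.2. Hölder Classes

In this subsection $\mathscr F=\mathscr H^s$, $b=d/(d+s)$, $\lambda$ is Lebesgue measure on $[0,1]^d$, and $B(x,r)$ is an open ball of $\mathbb R^d$. Constants do not depend on the measures, on the scales, or on $\delta$ and $M$.

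The improvement on the entropy bound comes from positivity: if $\nu$ piles up mass near a point, it must take that mass from somewhere. Moving all the Lebesgue mass of a ball of radius $\rho$ over a distance $\rho$ costs about $\rho^{d+s}$, which singles out the length $\delta^{1/(d+s)}$. For $s=1$, the same length appears in the $L^\infty$ transport estimate of Bouchitté, Jimenez and Rajesh [3]. Lemma 4 below uses positivity for arbitrary measures and all $s$.

We shall use the following consequence of the definition of $\mathscr H^s$. If $0<\rho\le1+\sqrt d$, and the derivatives of $\chi$ of each order $j\le k+1$ are bounded by $C\rho^{-j}$, then $c\rho^s\chi\in\mathscr H^s$. Hence, for every signed measure $u$ on the cube,

$$|u(\chi)|\le C\rho^{-s}\|u\|_{\mathscr F}.\tag{3.3}$$

Fix a smooth even function $\zeta$ supported in $B(0,1)$, with integral $1$ and vanishing moments of orders $1,\dots,k$. Put $\zeta_r=r^{-d}\zeta(\cdot/r)$ and $\mathbb D=\{1,\frac12,\frac14,\dots\}$. For $f\in\mathscr H^s$, Taylor's formula gives $\|f-f*\zeta_r\|_\infty\le Cr^s$. Moreover,

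$$f=f*\zeta_1*\zeta_1+\sum_{r\in\mathbb D,\ r<1}f*(\zeta_r-\zeta_{2r})*(\zeta_r+\zeta_{2r}),$$

with uniform convergence. It follows that

$$\|u\|_{\mathscr F}\le C\sum_{r\in\mathbb D}r^s\|u*\zeta_r\|_1.\tag{3.4}$$

In the other direction, apply (3.3) to $h*\zeta_r$ with $|h|\le1$, and to the translates of $r^d\zeta_r$. This gives

$$\|u*\zeta_r\|_1\le Cr^{-s}\|u\|_{\mathscr F},\qquad \|u*\zeta_r\|_\infty\le Cr^{-d-s}\|u\|_{\mathscr F}.\tag{3.5}$$

**Lemma 4.** *Let $\nu,\nu_0$ be probability measures on the cube with $\|\nu-\nu_0\|_{\mathscr F}\le\delta$, and let $r\in\mathbb D$. Then $(\nu-\nu_0)*\zeta_r$ is a finite sum of functions $v_\rho$, $\rho\in\{4r,8r,16r,\dots\}$, that vanish outside $[-1,2]^d$ and satisfy*

$$\|v_\rho\|_1\le C\delta\rho^{-s},\qquad |v_\rho(x)|\le Cr^{-d}\min\{\nu_0(B(x,2\rho)),\ \delta\rho^{-s}\}.\tag{3.6}$$

*Proof.* Put $A_{4r}=\mathbb R^d$ and, for $\rho\ge8r$,

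$$A_\rho=\{x:\ \nu(B(x,r))>2\nu_0(B(x,\rho))\}.$$

These sets decrease as $\rho$ grows. For $\rho\ge8r$ they are bounded, and they are empty if also $\rho>1+\sqrt d$. Let $v_\rho$ equal $(\nu-\nu_0)*\zeta_r$ on $A_\rho\setminus A_{2\rho}$ and $0$ elsewhere. We have

$$|v_\rho(x)|\le Cr^{-d}(\nu+\nu_0)(B(x,r)).$$

Outside $A_{2\rho}$, this is at most $Cr^{-d}\nu_0(B(x,2\rho))$. For $\rho=4r$, the two remaining bounds follow from (3.5).

Now let $\rho\ge8r$ with $A_\rho\neq\emptyset$, and let $U=\bigcup_{x\in A_\rho}B(x,r)$. We claim that

$$\nu(U)\le C\delta\rho^{-s}.\tag{3.7}$$

Let $S$ be a maximal subset of $A_\rho$ whose points are at mutual distances at least $2r$. The balls $B(x,r)$, $x\in S$, are disjoint, and the balls $B(x,3r)\subset B(x,\rho/2)$ cover $U$.

Convolve the indicator of $\bigcup_{x\in S}B(x,3\rho/4)$ with a nonnegative mollifier of radius $\rho/4$. The resulting function $\chi$ takes values in $[0,1]$, equals $1$ on $U$, vanishes outside $\bigcup_{x\in S}B(x,\rho)$, and satisfies (3.3). Furthermore,

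$$\nu_0(\chi)\le\sum_{x\in S}\nu_0(B(x,\rho))\le\frac12\sum_{x\in S}\nu(B(x,r))\le\frac12\nu(U).$$

Thus $\frac12\nu(U)\le(\nu-\nu_0)(\chi)\le C\delta\rho^{-s}$, which is (3.7).

On $A_\rho$ we have $|v_\rho(x)|\le Cr^{-d}\nu(B(x,r))$. Hence $|v_\rho|\le Cr^{-d}\nu(U)$ and, by Fubini's theorem, $\|v_\rho\|_1\le C\nu(U)$. Together with (3.7), this proves (3.6). $\square$

**Lemma 5.** *Let $q\ge\max(2,d/s)$, with $q>2$ if $d=2s$. Then $\omega(\delta,M)\le C\delta(M\delta^b)^{-1/q}$.*

*Proof.* Fix $r\in\mathbb D$ and $\rho$, and let $v_i$ be the function $v_\rho$ that Lemma 4 associates with $(\nu_i,\nu_0)$. The pointwise bound in (3.6), restricted to $[-1,2]^d$, is a function $w$ that does not depend on $i$. It satisfies

$$\|w\|_1\le Cr^{-d}\min(\rho^d,\delta\rho^{-s}).$$

Two applications of the Cauchy–Schwarz inequality give

$$\mathbb E\Big\|\frac1M\sum_i\sigma_iv_i\Big\|_1\le\frac1M\int\Big(w\sum_i|v_i|\Big)^{1/2}\le C\Big(\frac{\|w\|_1\,\delta\rho^{-s}}M\Big)^{1/2}.$$

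The left-hand side is also at most $C\delta\rho^{-s}$. Set $h=r/\rho$ and $M_\rho=M\max(\delta\rho^{-s},\rho^d)$. The two estimates combine into

$$r^s\,\mathbb E\Big\|\frac1M\sum_i\sigma_iv_i\Big\|_1\le C\delta\,h^s\min\{1,(h^dM_\rho)^{-1/2}\}.$$

By (3.4),

$$\omega(\delta,M)\le C\delta\sum_{\rho\in2^{\mathbb Z}}\ \sum_{h\in\mathbb D}h^s\min\{1,(h^dM_\rho)^{-1/2}\}.$$

The inner sum is bounded. For $M_\rho\ge2$, splitting it at $h=M_\rho^{-1/d}$ gives the order $M_\rho^{-1/2}$, $M_\rho^{-1/2}\log M_\rho$ or $M_\rho^{-s/d}$, according as $d<2s$, $d=2s$ or $d>2s$. In all cases it is at most $CM_\rho^{-1/q}$.

Finally, $M_\rho$ grows geometrically on both sides of $\rho=\delta^{1/(d+s)}$, where it equals $M\delta^b$. Therefore $\sum_\rho M_\rho^{-1/q}\le C(M\delta^b)^{-1/q}$. $\square$

*Proof of Theorem 3. Upper bounds.* We combine Lemmas 5 and 3(a). If $2$ or $d/s$ is the only maximal term, take $q=D$. If $\kappa+b$ is the only maximal term, take $\max(2,d/s)<q<D$. In case of a tie, take $q>D$ arbitrarily close to $D$.

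*Lower bounds.* Fix a smooth function $\psi$ supported in $(0,1)^d$, with $\max|\psi|=1$, that is orthogonal to the polynomials of degree at most $k$. Divide the cube into $m^d$ equal subcubes, and let $\psi_{m,i}$ be the copy of $\psi$ in the $i$th one, with the same height. For all real numbers $t_i$,

$$c_0m^{-d-s}\sum_i|t_i|\le\Big\|\sum_it_i\psi_{m,i}\lambda\Big\|_{\mathscr F}\le C_0m^{-d-s}\sum_i|t_i|.\tag{3.8}$$

The upper estimate follows from Taylor's formula. The lower one follows from (3.3) with $\chi=\sum_i\operatorname{sign}(t_i)\psi_{m,i}$.

Take $m=\lceil M^{1/d}\rceil$, $\nu_0=\lambda$ and $\nu_i=(1+t\psi_{m,i})\lambda$, where $t=\min(1,\delta m^{d+s}/C_0)$. By (3.8),

$$\omega(\delta,M)\ge c\min(\delta,M^{-1/b}).$$

Lemma 3(b) and (1.3) now give $\mathscr R_N(\mathscr H^s)\ge cN^{-1/(\kappa+b)}$.

Next, for $\delta\le1$, let $\nu_0$ be the Dirac mass at the origin and $\nu_i=(1-\delta)\nu_0+\delta\,\delta_{x_i}$, where $|\psi_{m,i}(x_i)|=1$. Testing against signed sums of the $\psi_{m,i}$ gives $\omega(\delta,M)\ge c\delta M^{-s/d}$. With $T=1$ in (1.3), we get $\mathscr R_N(\mathscr H^s)\ge cN^{-s/d}$. The bound $cN^{-1/2}$ was noted after Lemma 3. $\square$

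## 4. APPLICATIONS

Both parts of Theorem 4 rest on one Markov chain, in which blocks similar to those of Section 2 start at random times. We keep the notation of Section 3.2.

### 4.1. A Chain with Random Restarts

Let $R>0$, and let $\eta\in(0,1)$ be so small that $(1-\eta)^2e^{b\gamma}>1$. For $T\ge1$, fix an integer $1\le L_T\le e^{RT}$ and put

$$\varepsilon_T=\frac{\eta e^{-RT}}{T(T+1)},\qquad \eta'=\sum_{T\ge1}L_T\varepsilon_T\le\eta.$$

Let $m_T$ be the least positive integer with $C_0m_T^{-d-s}\le\frac12e^{-\gamma T}$. Then $J_T=m_T^d$ has the order $e^{b\gamma T}$.

The second coordinate of the chain ranges over a countable discrete set, which we identify with $\mathbb N$. It consists of a state $0$ and the states

$$(T,t,w,i,\sigma),\qquad T\ge1,\quad0\le t\le T,\quad1\le w\le L_T,\quad1\le i\le J_T,\quad\sigma=\pm1.$$

We call $(T,t,w)$ the *label* and $(i,\sigma)$ the *mark*. The state $0$ has label $0$ and no mark. A transition proceeds as follows.

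1. From any state, and for each pair $(T,w)$, the chain *restarts* with probability $\varepsilon_T$ at the label $(T,0,w)$, with a new uniform mark.
2. With the remaining probability $1-\eta'$, the age $t$ increases by one. In this case, states with $t=T$ go to $0$, and $0$ stays at $0$.
3. The first coordinate is then drawn afresh. Its law is $(1+\sigma\psi_{m_T,i})\lambda$ if the new state has $t=T$, and $\lambda$ otherwise.

This kernel is Feller and satisfies Doeblin's condition. We start either from $\lambda\otimes\delta_0$ or from the invariant law, under which the marks are uniform given the labels. All fitness functions will depend on the label only.

**Lemma 6.** *For any such fitness functions, (H2) holds, and the first marginal of $\pi_n$ is $\lambda$.*

*Proof.* Marks affect neither the labels nor the weights, so the contribution of a uniformly drawn mark cancels by the symmetry of $\sigma$. This proves the second assertion.

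It also shows that, for $j\ge1$, the first marginal of $\phi_{p+j|p}(\delta_x)$ is $\lambda$ unless the second coordinate of $x$ has the form $(T,T-j,w,i,\sigma)$. In that case the marginal is $(1+\theta\sigma\psi_{m_T,i})\lambda$ for some $\theta\in[0,1]$. By (3.8), it lies within $\frac12e^{-\gamma T}\le\frac12e^{-\gamma j}$ of $\lambda$. Formula (2.2) extends this bound to all initial laws. $\square$

Given $N$, let $T$ be the least positive integer with $N\varepsilon_T\le J_T/2$. As $N\to\infty$,

$$N\varepsilon_T\ge ce^{b\gamma T},\qquad \log N=(R+b\gamma+o(1))\,T.\tag{4.1}$$

Fix $n>T$ and $w\le L_T$, and put $p=n-T$. The selective advantage of the label $(T,\cdot,w)$ is measured by

$$\Lambda_t=\prod_{j=1}^t\frac{g_{p+j}(T,j-1,w)}{\pi^N_{p+j-1}(g_{p+j})},\qquad0\le t\le T.$$

For $\Delta>0$, let $G_\Delta$ be the event $\{\min_{t\le T}\Lambda_t\ge1/8,\ \Lambda_T\ge\Delta\}$.

**Lemma 7.** *For deterministic fitness functions depending only on the label,*

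$$\mathbb E\|\pi_n^N-\pi_n\|_{\mathscr F}\ge c\,e^{-\gamma T}(1-\eta)^{2T}\varepsilon_T\,\Delta\,\big(\mathbb P(G_\Delta)-o(1)\big)\qquad(N\to\infty).$$

*The constant $c$ and the term $o(1)$ do not depend on $n$, $w$, $\Delta$ or the fitness functions.*

*Proof.* Let $Z_t$ be the number of particles with label $(T,t,w)$ at time $p+t$. We call the $Z_0$ particles counted at time $p$ the *founders*. Since $Z_0$ is binomial with parameters $(N,\varepsilon_T)$, we have $N\varepsilon_T/2\le Z_0\le J_T$ with probability $1-o(1)$.

Given the past, $Z_t$ is binomial with mean $\bar Z_t=(1-\eta')Z_{t-1}\Lambda_t/\Lambda_{t-1}$. By Chebyshev's inequality,

$$\mathbb P\big(\exists\,t\in[1,T]:\ \bar Z_t\ge T^2,\ Z_t<(1-\eta)\bar Z_t\big)\le\frac1{\eta^2T}.$$

On $G_\Delta$, outside these two exceptional events, we have $Z_t\ge(1-\eta)^{2t}\Lambda_tZ_0$ for all $t\le T$. Indeed, if this holds at $t-1$, then $\bar Z_t\ge(1-\eta)^{2t-1}\Lambda_tZ_0$. For large $N$, this exceeds $T^2$ by (4.1) and the choice of $\eta$, so the bound holds at $t$. Hence, with probability at least $\mathbb P(G_\Delta)-o(1)$,

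$$Z_0\le J_T,\qquad Z_T/N\ge\tfrac12(1-\eta)^{2T}\varepsilon_T\Delta.\tag{4.2}$$

Let $\mathscr G$ be the $\sigma$-field generated by the genealogy and all labels up to time $n$. Given $\mathscr G$, the marks drawn at time $0$ and at the various restarts are independent and uniform. Let $(i_j,\sigma_j)$ be the mark of founder $j$. Let $z_j$ be the proportion of generation $n$ that descends from this founder without a restart, so that $\sum_jz_j=Z_T/N$.

Given $\mathscr G$ and the founders' marks, the mean of the first marginal of $\pi_n^N$ is

$$\Big(1+\sum_jz_j\sigma_j\psi_{m_T,i_j}\Big)\lambda.$$

By Jensen's inequality, Lemma 6 and (3.8),

$$\mathbb E\big(\|\pi_n^N-\pi_n\|_{\mathscr F}\mid\mathscr G\big)\ge ce^{-\gamma T}\sum_jz_j\,\mathbb P(i_l\ne i_j\text{ for all }l\ne j\mid\mathscr G).$$

When $Z_0\le J_T$, each of these probabilities is at least $1/e$. The lemma follows from (4.2). $\square$

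### 4.2. Time-Homogeneous Genetic Algorithms

*Proof of Theorem 4(i).* Take $R=2\log a$, $L_T=1$ and $\pi_0=\lambda\otimes\delta_0$. Let the fitness be $a$ on the labels with $t<T$, and $1/a$ elsewhere. The model is admissible by Lemma 6.

One selection multiplies the expected proportion of a label by at most $a^2$. At any time, the expected proportion of the label $(T',t,1)$ is therefore at most $\varepsilon_{T'}a^{2t}$. Summing over $T'$ and $t<T'$, we find that the proportion $F_j$ of particles with fitness $a$ at time $j$ satisfies $\mathbb EF_j\le\eta/(a^2-1)$.

Now $\Lambda_t\ge1$ for all $t$, and

$$\log\frac{a^{2T}}{\Lambda_T}=\sum_{j=p}^{n-1}\log\big(1+(a^2-1)F_j\big)$$

is nonnegative with mean at most $\eta T$. By Markov's inequality, $\mathbb P(G_\Delta)\ge1/2$ for $\Delta=a^{2T}e^{-2\eta T}$. For large $N$ and all $n>T$, Lemma 7 gives

$$\mathbb E\|\pi_n^N-\pi_n\|_{\mathscr F}\ge cT^{-2}(1-\eta)^{2T}e^{-(\gamma+2\eta)T}.$$

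By (4.1), this is $N^{-\beta'+o(1)}$, where $\beta'$ tends to $\gamma/(R+b\gamma)=1/(\kappa+b)$ as $\eta\to0$. It suffices to choose $\eta$ so that $\beta'<\beta$. $\square$

### 4.3. The Nonlinear Filtering Problem

Let $\varphi$ be the standard Gaussian density. The filter $\pi_n=\operatorname{Law}(X_n\mid Y_1,\dots,Y_n)$ is the flow associated with the signal kernel and with $g_n(x)=\varphi(Y_n-h(x))$. An upper bound for its particle approximation, averaged over the observations, is given in [10, Section 4.1.3.2].

We use Shannon's coding theorem in the following form [12, Chapter 7]. For $0<R<\mathsf C$ and $L_T=\lfloor e^{RT}\rfloor$, there are words $(y^T_{w,1},\dots,y^T_{w,T})\in[-A,A]^T$, $w\le L_T$, and decoders such that a uniformly chosen word, observed in independent standard Gaussian noise, is identified with probability tending to $1$ as $T\to\infty$.

*Proof of Theorem 4(ii).* Let $X$ be the stationary chain of Section 4.1 with these values of $R$ and $L_T$. Put $h=y^T_{w,t+1}$ on the label $(T,t,w)$ when $t<T$, and $h=0$ elsewhere. Lemma 6 gives (H2) for every observation record.

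Take $T,n,p$ as in Section 4.1. Let $\Omega$ be the event that the signal restarts at time $p$ at some label $(T,0,W)$ and does not restart again up to time $n$. Then

$$\mathbb P(\Omega)\ge L_T\varepsilon_T(1-\eta)^T,\qquad L_T\varepsilon_T\ge cT^{-2}.$$

Under $\mathbb P^*=\mathbb P(\cdot\mid\Omega)$, the index $W$ is uniform and independent of the particles and observations up to time $p$. Moreover, $Y_{p+j}=y^T_{W,j}+V_{p+j}$ for $1\le j\le T$. With $w=W$, we have

$$\frac1{\Lambda_t}=\prod_{j=1}^t\frac{q_j(Y_{p+j})}{\varphi(Y_{p+j}-y^T_{W,j})},\qquad q_j(y)=\frac1N\sum_{i=1}^N\varphi\big(y-h(\xi^i_{p+j-1})\big).$$

Each $q_j$ is a probability density that is determined before $Y_{p+j}$ is drawn. Thus $1/\Lambda_t$ is a positive $\mathbb P^*$-martingale with mean $1$, and Doob's inequality gives

$$\mathbb P^*\big(\min_{t\le T}\Lambda_t<1/8\big)\le1/8.$$

To bound $\Lambda_T$ from below, we use a change of measure familiar from converse coding theorems [17]. Under $d\mathbb Q=\Lambda_T^{-1}d\mathbb P^*$, each $Y_{p+j}$ is drawn from $q_j$, and the particles evolve as before. The observations $Y_{p+1},\dots,Y_n$ are then independent of $W$, which is still uniform. So the output $\hat W$ of the decoder satisfies $\mathbb Q(\hat W=W)=1/L_T$, and

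$$\mathbb P^*(\Lambda_T<L_T/8)\le\mathbb P^*(\hat W\ne W)+\frac{L_T}8\,\mathbb Q(\hat W=W)=\frac18+o(1).$$

Hence $\mathbb P^*(G_\Delta)\ge3/4-o(1)$ for $\Delta=L_T/8$.

Apply Lemma 7 conditionally on the signal and the observations, and integrate over $\Omega$. For large $N$ and all $n>T$, we obtain

$$\mathbb E\|\pi_n^N-\pi_n\|_{\mathscr F}\ge cT^{-4}(1-\eta)^{3T}e^{-\gamma T}.$$

By (4.1), the right-hand side is $N^{-\beta'+o(1)}$ with

$$\beta'=\frac{\gamma-3\log(1-\eta)}{R+b\gamma}.$$

If $R$ is close enough to $\mathsf C$ and $\eta$ is small enough, then $\beta'<\beta$. $\square$

## REFERENCES

1. Assouad, P. (1983). Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris Sér. I* **296**, 1021–1024.
2. Bickel, P., Li, B., and Bengtsson, T. (2008). Sharp failure rates for the bootstrap particle filter in high dimensions. arXiv:0805.3287.
3. Bouchitté, G., Jimenez, C., and Rajesh, M. (2007). A new $L^\infty$ estimate in optimal mass transport. *Proc. Amer. Math. Soc.* **135**, 3525–3535.
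4. Champagnat, N., Strickler, É., and Villemonais, D. (2023). Uniform Wasserstein convergence of penalized Markov processes. arXiv:2306.16051.
5. Cox, A. M. G., Horton, E., and Villemonais, D. (2025). Linear and uniform in time bound for the binary branching model with Moran type interactions. arXiv:2501.18208.
6. Del Moral, P., and Gerber, M. (2026). A perturbation theory for Feynman–Kac models and their particle interpretations. arXiv:2610.21587.
7. Del Moral, P., Gerber, M., and Jasra, A. (2026). A Lyapunov approach to uniform-in-time estimates for Feynman–Kac particle models. arXiv:2612.36283.
8. Del Moral, P., and Guionnet, A. (2001). On the stability of interacting processes with applications to filtering and genetic algorithms. *Ann. Inst. H. Poincaré Probab. Statist.* **37**, 155–194.
9. Del Moral, P., Hu, P., and Wu, L. (2011). On the concentration properties of interacting particle processes. arXiv:1107.1948.
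10. Del Moral, P., and Ledoux, M. (2000). Convergence of empirical processes for interacting particle systems with applications to nonlinear filtering. *J. Theor. Prob.* **13**, 225–257.
11. Del Moral, P., and Miclo, L. (2000). Branching and interacting particle systems approximations of Feynman–Kac formulae with applications to non-linear filtering. *Séminaire de Probabilités XXXIV*, Lecture Notes in Mathematics 1729, Springer, pp. 1–145.
12. Gallager, R. G. (1968). *Information Theory and Reliable Communication*, Wiley, New York.
13. Golowich, N., Chen, F., Rohatgi, D., Singhal, R., Domingo-Enrich, C., Foster, D. J., and Krishnamurthy, A. (2026). Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887.
14. Journel, L., and Rousset, M. (2024). The particle approximation of quasi-stationary distributions: Concentration bounds in the uniform case. arXiv:2412.15820.
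15. Kloeckner, B. R. (2020). Empirical measures: Regularity is a counter-curse to dimensionality. *ESAIM Probab. Stat.* **24**, 408–434.
16. Maynard Smith, J., and Haigh, J. (1974). The hitch-hiking effect of a favourable gene. *Genet. Res.* **23**, 23–35.
17. Polyanskiy, Y., Poor, H. V., and Verdú, S. (2010). Channel coding rate in the finite blocklength regime. *IEEE Trans. Inform. Theory* **56**, 2307–2359.
18. van der Vaart, A. W., and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*, Springer, New York.
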